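\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mloc}{\mathcal{M}^{\mathrm{loc}}_{\mathcal{F}}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ball}{\mathrm{B}_2}
\newcommand{\X}{\mathbf{X}}

\title{A short proof of the robust minimax rate\\ for star-shaped density classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
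Let $\F$ be a star-shaped class of densities, bounded above and away from zero, with $L_2$ diameter $d$. Suppose that an adversary may replace a fraction $\epsilon\le 1/3$ of $N$ observations. Liu and Neykov showed that the minimax squared $L_2$ risk is at most of order
\[
\max\{\tau^{*2}\wedge d^2,\ \epsilon\wedge d^2\},
\]
where $\tau^*$ is the critical radius of the local entropy of $\F$, and that this order is exact under a condition on the total variation modulus of $\F$. We give a complete elementary proof in about two pages. The upper bound is attained by ordinary least squares over one packing set, an estimator that does not depend on $\epsilon$. The proof uses no grouping of the data, pairwise tests, tree of packings or peeling. All constants are explicit.
\end{abstract}

\section{Introduction}

A principle going back to Le Cam says that the minimax rate over a class of densities is found by balancing its entropy at scale $\tau$ against $N\tau^2$. \citet{SN} established this for bounded star-shaped classes, with local entropy in the $L_2$ metric. \citet{LN} then allowed an adversary to corrupt the sample. Their estimator descends a pruned tree of packing sets. At each level it holds a tournament, whose matches are decided by a majority vote of likelihood ratio tests on groups of observations.

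The purpose of this paper is to reprove their main result (their Theorem~2.19) without this construction. Our starting point is that no protection against outliers is needed. If the densities are bounded by $\beta$, then replacing $\epsilon N$ observations moves the least squares criterion by at most $2\beta\epsilon$, simultaneously for all candidates. An error of order $\epsilon$ is exactly what the theorem allows. What remains is a statement about the clean sample, which follows from a counting lemma and Jensen's inequality.

We work in the setting of \citet{LN}.

\begin{definition}[Bounded star-shaped classes]\label{def:class}
Let $\mu$ be a probability measure on a compact set $B\subset\mathbb{R}^p$, and let $0<\alpha<\beta<\infty$. Write $\F_B^{[\alpha,\beta]}$ for the set of measurable $f:B\to[\alpha,\beta]$ with $\int f\,d\mu=1$. A class $\F\subset\F_B^{[\alpha,\beta]}$ is \emph{star-shaped} with \emph{center} $f_0\in\F$ if
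\[
T_\lambda f:=(1-\lambda)f_0+\lambda f\in\F\qquad\text{for all } f\in\F \text{ and } \lambda\in[0,1].
\]
\end{definition}

We fix such a class and denote its $L_2(\mu)$ diameter by $d$. Since $f_0$ integrates to one, $\alpha\le1\le\beta$.

\medskip
\noindent\textit{\textbf{Core Problem:}} A sample $\tilde\X=(\tilde X_1,\dots,\tilde X_N)$ is drawn i.i.d.\ from an unknown $f\in\F$. We see only $\X=\mathcal C(\tilde\X)$, which differs from $\tilde\X$ in at most $\epsilon N$ coordinates, where $\epsilon\in[0,1/3]$. The measurable procedure $\mathcal C$ may be randomized, and may depend on $f$, on the estimator and on the whole sample. Densities are extended by zero outside $B$, so the corrupted points may lie anywhere. We seek the order of
\[
\Risk:=\inf_{\hat f}\ \sup_{f\in\F}\ \sup_{\mathcal C}\ \E\|\hat f(\X)-f\|_2^2 .
\]

For $\epsilon\ge1/N$, put $\epsilon':=\epsilon-1/N$ and
\[
\xi(\epsilon):=\sup\Big\{\|f_1-f_2\|_2^2:\ f_1,f_2\in\F,\ \TV(f_1,f_2)\le\frac{\epsilon'}{1-\epsilon'}\Big\}.
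\]
The upper and lower bounds match under the following assumption. It is Condition~1.1 of \citet{LN}, who take $k>7$.

\begin{condition}[Condition for optimality]\label{cond}
There are constants $k\ge1$ and $\gamma>0$ such that $\xi(\epsilon)\ge\gamma\epsilon$ if $\epsilon\ge k/N$.
\end{condition}

\subsection{Related Literature}

The closest work is \citet{LN}, to whom the theorem is due. Their proof builds on \citet{SN} and on the pruned tree of \citet{PN}. Tree-based estimators remain in use in recent work, such as the regression analogue of \citet{LiN}. We know of no other proof of the theorem in print. Our argument differs from theirs in four ways.
\begin{enumerate}
\item Their grouped test and its binomial tail estimates are replaced by the deterministic bound \eqref{eq:stable}.
\item The tree, the tournaments, the control of errors level by level and the integration of tail bounds are replaced by one maximization and one exponential moment.
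\item Fano's inequality is replaced by a Cauchy--Schwarz bound that is effective even for two hypotheses. Small values of $N\tau^{*2}$ then need no separate treatment, and we never compare Kullback--Leibler divergence with $L_2$ distance.
\item In the corruption lower bound, we first shrink the two densities toward the center. Markov's inequality then replaces the expansion of product mixtures and the Chernoff bound.
\end{enumerate}

The individual tools are classical, and our contribution is to combine them into a short proof. Estimation on a single net under a local entropy condition goes back to \citet{LeCam} and \citet{B83}. The count \eqref{eq:count} is a metric dimension bound in the sense of \citet{B06}, and obtaining such bounds by iterating local packings is standard; see also \citet[Section~7]{YB}. Least squares density estimators on sieves are studied by \citet{BM}. Bounding the risk through a Kraft sum comes from the minimum description length literature \citep{BC}. Our exponential moment step, with a sum localized at the true density, is an instance of the method of \citet[Theorem~2.1 and Section~4]{Zhang}. We bound that sum by ranking its terms, a familiar device in coding theory.

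The general theories of T-estimators \citep{B06,B14} and $\rho$-estimators \citep{BB} give robust risk bounds for much wider models. In particular, \citet[Section~5]{BB} show, for independent observations, that contamination adds a term of order $\epsilon$ to the squared Hellinger risk. These theories rest on robust pairwise comparisons and deviation bounds at every scale. For bounded densities we can do without both.

As for the lower bounds, $\chi^2$ versions of Fano's inequality appear in \citet[Chapter~2]{Tsy} and \citet{Gun}. The common mixture in Lemma~\ref{lem:corrupt} is that of \citet[Theorem~5.1]{CGR}, which \citet{LN} also use. A related two-point argument under a fixed corruption budget is given by \citet[Lemma~3.1]{LiN}. Monotonicity of local entropy on star-shaped sets is Lemma~1.4 of \citet{PN}. We prove everything that we use, so none of these results is assumed.

\subsection{Organization}

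Section~\ref{sec:main} states the lower bounds, the upper bound and the resulting minimax rate. Section~\ref{sec:disc} reviews the role of each assumption. The proofs are in Appendices~\ref{app:lower}--\ref{app:rate}.

\subsection{Notation}

The norm of $L_2(\mu)$ is $\|\cdot\|_2$, and $\Ball(f,r)$ is the closed ball of radius $r$ about $f$. A set is \emph{$r$-separated} if its distinct elements are at distance greater than $r$. For densities $f$ and $g$ we write $\TV(f,g)=\int(g-f)_+\,d\mu$. The symbols $\PP_g$ and $\E_g$ refer to $N$ uncorrupted i.i.d.\ draws from $g$. Maxima and minima are written $\vee$ and $\wedge$.

\section{Main Results}\label{sec:main}

Fix any $c\ge2$. This includes the sufficiently large constants allowed by \citet{LN}.

\begin{definition}[Local entropy and critical radius]
For $\tau>0$, let $\M(\tau)=\Mloc(\tau,c)\in\mathbb N\cup\{\infty\}$ be the supremum, over $f\in\F$, of the sizes of the $\tau/c$-separated subsets of $\F\cap\Ball(f,\tau)$. Set
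\[
\tau^*:=\sup\{\tau>0:\ N\tau^2\le\log\M(\tau)\},\qquad \sup\varnothing:=0.
\]
\end{definition}

If $d=0$, then $\Risk=\tau^*=0$ and there is nothing to prove, so we assume $d>0$. Since $\M(\tau)=1$ for $\tau\ge cd$, the radius $\tau^*$ is finite. Star-shapedness enters only through one fact: $T_\lambda$ maps $\F$ into itself and multiplies all $L_2$ and total variation distances by $\lambda$. Here are two consequences.

\begin{lemma}[Contraction]\label{lem:contract}
The function $\M$ is non-increasing, and $\tau^{*2}\ge d^2\wedge\frac{\log 2}{N}$.
\end{lemma}

\subsection{Lower Bounds}

The first bound holds even without corruption. The second uses an adversary that never looks at the sample.

\begin{lemma}[Lower bound from local entropy]\label{lem:entropy}
We have $\Risk\ge\alpha\tau^{*2}/(128c^2)$.
\end{lemma}

\begin{lemma}[Lower bound from corruption]\label{lem:corrupt}
If $1/N\le\epsilon\le1/3$, then $\Risk\ge\xi(\epsilon)/576$.
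\end{lemma}

\subsection{Upper Bound}

Put
\[
\delta:=20\sqrt\beta\,\tau^*>0,\qquad \theta:=\frac{N}{32\beta}.
\]
The next lemma contains all the geometry that we need.

\begin{lemma}[Kraft inequality for packing sets]\label{lem:kraft}
Every $\delta$-separated set $S\subset\F$ has at most $e^{\theta d^2/2}$ elements, and
\[
\sum_{g\in S}e^{-\theta\|g-f\|_2^2}\le2\qquad\text{for every } f\in\F .
\]
\end{lemma}

Before seeing the data, fix a $\delta$-separated set $S\subset\F$ of the largest possible size. No point can be added to it, so every $f\in\F$ is within distance $\delta$ of $S$. The estimator is
\begin{equation}\label{eq:est}
\hat f:=\operatorname*{argmax}_{g\in S}Q(g),\qquad Q(g):=\frac2N\sum_{i=1}^N g(X_i)-\|g\|_2^2 .
\end{equation}
Ties are broken by a fixed ordering of the finite set $S$, so $\hat f$ is measurable.

\begin{theorem}[Upper bound for least squares]\label{thm:upper}
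For every $f\in\F$ and every corruption procedure $\mathcal C$, the estimator \eqref{eq:est} satisfies
\[
\E\|\hat f-f\|_2^2\le\big(1632\,\beta\,\tau^{*2}+16\,\beta\,\epsilon\big)\wedge d^2 .
\]
\end{theorem}

\begin{remark}
Theorem~2.16 of \citet{LN} states the upper bound as $\max\{\tau_{\bar J}^2,\epsilon\}\wedge d^2$. Their radius $\tau_{\bar J}$ either is a constant multiple of $d$, or satisfies $N\tau_{\bar J}^2>\log\Mloc(a\tau_{\bar J},2c)\ge\log\M(a\tau_{\bar J})$ for a constant $a>0$. In the second case, monotonicity of $\M$ gives $\tau^*\le(a\vee1)\tau_{\bar J}$. Hence the estimator \eqref{eq:est} also attains the bound in that form.
\end{remark}

\subsection{Minimax Rate}

Together, these bounds give Theorem~2.19 of \citet{LN}.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $c\ge2$ and $r^*:=\max\{\tau^{*2}\wedge d^2,\ \epsilon\wedge d^2\}$. Under Condition~\ref{cond},
\[
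\min\Big\{\frac{\gamma}{576},\ \frac{\alpha\log2}{128c^2k}\Big\}\,r^*\ \le\ \Risk\ \le\ 1648\,\beta\,r^* .
\]
The upper bound holds without Condition~\ref{cond}, and the estimator \eqref{eq:est} attains it for all $\epsilon$ simultaneously.
\end{theorem}

\begin{remark}[Densities that may vanish]
The constant $\alpha$ is used only in Lemma~\ref{lem:entropy}, and only through $f_0\ge\alpha$. All our results therefore hold for star-shaped $\F\subset\F_B^{[0,\beta]}$ with a center bounded below by $\alpha$. This includes every convex class that contains one such density. \citet[Proposition~2.21]{LN} state a supplement to their theorem in which that density need not be a center. In that generality we claim only the upper bound.
\end{remark}

\section{Discussion}\label{sec:disc}

The proof separates the roles of the assumptions. The bound $\beta$ controls both the variance of the criterion and the influence of a corrupted point. The bound $\alpha$ ensures that densities close in $L_2$ are hard to tell apart. Star-shapedness lets us change scale by a constant factor. Condition~\ref{cond} is used once, to pass from $\xi(\epsilon)$ to $\epsilon$.

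We have not determined the rate when Condition~\ref{cond} fails, a question raised by \citet{LN}. In that case the uniform bound \eqref{eq:stable} can be wasteful. Also, $S$ may be exponentially large, so we make no claim of computational efficiency.

\appendix

\section{Minimax Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
For $0<\lambda\le1$, the map $T_\lambda$ sends a $\tau/c$-separated subset of $\F\cap\Ball(f,\tau)$ to a $\lambda\tau/c$-separated subset of $\F\cap\Ball(T_\lambda f,\lambda\tau)$ of the same size. Hence $\M(\lambda\tau)\ge\M(\tau)$.

If $0<\tau<d$, choose $f,g\in\F$ at distance $r>\tau$. The pair $\{f,g\}\subset\Ball(f,r)$ is $r/c$-separated, so $\M(\tau)\ge\M(r)\ge2$. Thus every $\tau\in(0,d)$ with $N\tau^2\le\log2$ satisfies $\tau\le\tau^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\tau>0$ satisfy $N\tau^2\le\log\M(\tau)$, and put $m:=\lceil e^{N\tau^2}\rceil$. Then $2\le m\le\M(\tau)$, so some ball of radius $\tau$ centered in $\F$ contains $m$ points of $\F$ that are $\tau/c$-separated. Apply $T_\lambda$, with $\lambda:=\sqrt\alpha/2\le1/2$, to the center of this ball and to these points. We obtain $g,f_1,\dots,f_m\in\F$ with
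\[
g\ge(1-\lambda)f_0\ge\frac\alpha2,\qquad \|f_j-g\|_2\le\lambda\tau,\qquad \|f_i-f_j\|_2>\frac{\lambda\tau}{c}\quad(i\ne j).
\]
The likelihood ratios $L_j:=\prod_{i=1}^N f_j(\tilde X_i)/g(\tilde X_i)$ therefore satisfy
\[
\E_gL_j^2=\Big(1+\int\frac{(f_j-g)^2}{g}\,d\mu\Big)^N\le\Big(1+\frac{\tau^2}2\Big)^N\le\sqrt m .
\]
Let $\hat f$ be any estimator, and let the adversary do nothing. The events $A_j:=\{\|\hat f-f_j\|_2\le\lambda\tau/(2c)\}$ are disjoint, so $\PP_g(A_j)\le1/m$ for some $j$. For this $j$, the Cauchy--Schwarz inequality gives
\[
\PP_{f_j}(A_j)=\E_g[L_j\mathbf 1_{A_j}]\le(\sqrt m/m)^{1/2}\le2^{-1/4}<7/8 .
\]
The risk at $f_j$ is thus at least $\frac18\big(\frac{\lambda\tau}{2c}\big)^2=\frac{\alpha\tau^2}{128c^2}$. Take the supremum over $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corrupt}]
Let $f_1,f_2\in\F$ satisfy $0<\TV(f_1,f_2)\le\epsilon'/(1-\epsilon')$; if there is no such pair, then $\xi(\epsilon)=0$. Put $f:=T_{1/6}f_1$ and $g:=T_{1/6}f_2$. Since $\epsilon'/(1-\epsilon')\le3\epsilon/2$, we have
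\[
t:=\TV(f,g)\le\epsilon/4,\qquad \Delta:=\|f-g\|_2=\|f_1-f_2\|_2/6 .
\]
The function $h:=(f\vee g)/(1+t)$ is a density. For any estimator $\hat f$, the sets $\{\|\hat f-f\|_2<\Delta/2\}$ and $\{\|\hat f-g\|_2<\Delta/2\}$ are disjoint. By symmetry, we may assume that the first, call it $A$, has $\PP_h(A)\le1/2$.

Let $f$ be the true density, and write
\[
h=\frac1{1+t}\,f+\frac t{1+t}\,q,\qquad\text{where } q:=\frac{(g-f)_+}{t}\text{ is a density}.
\]
Mark each index independently with probability $t/(1+t)\le\epsilon/4$, and replace the marked observations by independent draws from $q$. The resulting sample $\mathbf Y$ has law $\PP_h$. The adversary outputs $\X=\mathbf Y$ if at most $\epsilon N$ indices are marked, and $\X=\tilde\X$ otherwise. By Markov's inequality, the second case has probability at most $1/4$. Hence $\PP(\X\in A)\le\PP_h(A)+1/4\le3/4$, and the risk is at least $\frac14(\Delta/2)^2=\|f_1-f_2\|_2^2/576$. Take the supremum over $f_1$ and $f_2$.
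\end{proof}

\section{Minimax Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:kraft}]
We claim that
\begin{equation}\label{eq:count}
n(r):=\sup_{f\in\F}|S\cap\Ball(f,r)|\le e^{\theta r^2/2}\qquad\text{for all } r\ge0 .
\end{equation}
If $r\le\delta/2$, then $n(r)\le1$ by separation. If $r>\delta/2$, then $\tau^*<r/(10\sqrt\beta)\le r$. Monotonicity of $\M$ and the definition of $\tau^*$ then give
\[
\log\M(r)\le\log\M\Big(\frac r{10\sqrt\beta}\Big)<\frac{Nr^2}{100\beta}\le\frac38\,\theta r^2 .
\]
A largest $r/c$-separated subset of $\F\cap\Ball(f,r)$ has at most $\M(r)$ points, and the balls of radius $r/c\le r/2$ about them cover $\F\cap\Ball(f,r)$. Therefore $n(r)\le e^{3\theta r^2/8}\,n(r/2)$. Since $\frac38+\frac18=\frac12$, the claim at $r/2$ implies the claim at $r$. Finitely many halvings bring any $r$ below $\delta/2$, so \eqref{eq:count} follows by induction.

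Taking $r=d$ bounds $|S|$. Now fix $f\in\F$, and list $S$ as $g_1,g_2,\dots$ in order of non-decreasing distance from $f$. The ball about $f$ of radius $\|g_j-f\|_2$ contains $g_1,\dots,g_j$, so \eqref{eq:count} gives $j\le e^{\theta\|g_j-f\|_2^2/2}$. Consequently,
\[
\sum_j e^{-\theta\|g_j-f\|_2^2}\le\sum_{j\ge1}\frac1{j^2}\le2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\tilde Q$ be the criterion in \eqref{eq:est} computed from the clean sample. For $g\in\F$ and $u:=g-f$, expanding $\|f+u\|_2^2$ gives
\begin{equation}\label{eq:D}
D(g):=\tilde Q(g)-\tilde Q(f)=\frac2N\sum_{i=1}^N\big(u(\tilde X_i)-\E u(\tilde X_i)\big)-\|u\|_2^2 .
\end{equation}

\emph{The corruption.} The two samples differ in at most $\epsilon N$ places, and $0\le g\le\beta$. Whatever the adversary does,
\begin{equation}\label{eq:stable}
|Q(g)-\tilde Q(g)|\le2\beta\epsilon\qquad\text{for all } g\in\F .
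\end{equation}
Fix a nonrandom $g_0\in S$ with $\|g_0-f\|_2\le\delta$. From $Q(\hat f)\ge Q(g_0)$ and \eqref{eq:stable} we get $D(\hat f)\ge D(g_0)-4\beta\epsilon$. By \eqref{eq:D}, $\E D(g_0)=-\|g_0-f\|_2^2$, and so
\begin{equation}\label{eq:basic}
\E D(\hat f)\ge-\delta^2-4\beta\epsilon .
\end{equation}

\emph{The exponential moment.} Fix $g\in S$ and put $V_i:=u(\tilde X_i)/(4\beta)$. Then $|V_i|\le1$, and $f\le\beta$ gives $\E V_i^2\le\|u\|_2^2/(16\beta)=2\theta\|u\|_2^2/N$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{V_i}\le\exp(\E V_i+\E V_i^2)$. By \eqref{eq:D} and independence,
\[
\E e^{4\theta D(g)}=e^{-4\theta\|u\|_2^2}\prod_{i=1}^N\E e^{V_i-\E V_i}\le e^{-2\theta\|g-f\|_2^2}.
\]
Because $\hat f\in S$, we may bound the term indexed by $\hat f$ by the sum over all of $S$. Lemma~\ref{lem:kraft} then yields
\[
\E e^{4\theta D(\hat f)+\theta\|\hat f-f\|_2^2}
\le\sum_{g\in S}\E e^{4\theta D(g)+\theta\|g-f\|_2^2}
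\le\sum_{g\in S}e^{-\theta\|g-f\|_2^2}\le2 .
\]
Jensen's inequality and \eqref{eq:basic} now give
\[
\E\|\hat f-f\|_2^2\le\frac{\log2}\theta-4\,\E D(\hat f)\le32\beta\,\frac{\log2}N+1600\beta\,\tau^{*2}+16\beta\epsilon .
\]

The risk is also at most $d^2$, since $\hat f\in\F$. This proves the theorem when $\tau^*\ge d$. When $\tau^*<d$, Lemma~\ref{lem:contract} gives $(\log2)/N\le\tau^{*2}$, and the last display completes the proof.
\end{proof}

\section{Minimax Rate}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper}, as $\beta\ge1$. For the lower bound, Lemma~\ref{lem:entropy} handles the term $\tau^{*2}\wedge d^2$, so it remains to treat $\epsilon\wedge d^2$. If $\epsilon\ge k/N$, then Lemma~\ref{lem:corrupt} and Condition~\ref{cond} give $\Risk\ge\gamma\epsilon/576$. If $\epsilon<k/N$, then Lemmas~\ref{lem:contract} and~\ref{lem:entropy} give
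\[
\epsilon\wedge d^2\le\frac k{\log2}\Big(\frac{\log2}N\wedge d^2\Big)\le\frac k{\log2}\,\tau^{*2}\le\frac{128c^2k}{\alpha\log2}\,\Risk .\qedhere
\]
\end{proof}

\end{document}
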